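\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\widetilde{W}}
\newcommand{\se}{\widehat{\mathrm{se}}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

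\title{Efficient estimation of the CKLS elasticity\\ under unknown stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the elasticity $k$ of the CKLS model when the constant volatility scale is replaced by an unknown process $\sigma_t$, independent of the driving Wiener process, and the rate is observed $n$ times on a fixed interval. We show that $k$ can be separated from $\sigma$ without a model for $\sigma$ or for the drift. A closed-form spectral regression is consistent, and its studentized error converges stably to a standard normal law, whenever $\log\sigma$ has bounded measurable paths. If $\log\sigma$ has smoothness $s\in(0,1)$, the error is of order $n^{-s/(2s+1)}$. This rate is minimax, and both the estimator and its confidence interval attain it without knowledge of $s$. If $\log\sigma$ is Gaussian with Hurst index $H\in(0,1)$, we prove local asymptotic mixed normality of the exact likelihood, compute the information in closed form, and show that the same estimator is efficient. Finally, if $\sigma$ may react to the rate and is $s$-H\"older with $\frac12<s\le1$, the minimax rate becomes $n^{-(2s-1)/(4s)}$, up to logarithmic factors.
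\end{abstract}

\section{Introduction}
The model of Chan, Karolyi, Longstaff and Sanders \cite{ckls} was designed to measure how strongly the volatility of the short rate depends on its level. Their estimate of the elasticity was about $1.5$. Later studies \cite{bhk,al} allowed volatility to move for other reasons as well, and found much smaller values. The empirical question is therefore how to tell the level effect from these other movements.

\begin{definition}
Let $W$ be a Wiener process on a filtered probability space $(\Omega,\F,\{\F_t\},\PP)$. A CKLS process with stochastic scale is a positive solution of
\begin{equation}\label{model}
d\lambda_t=\mu_t\,dt+\sigma_t\lambda_t^{k}\,dW_t,\qquad \sigma_t=e^{f_t},\qquad t\in[0,1],
\end{equation}
where $\lambda_0>0$ is a constant, $k$ is the elasticity and $f$ is the unobserved log-volatility. The classical model has $\mu_t=a-b\lambda_t$ and constant $f$.
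\end{definition}

\noindent Even a continuous record reveals only the sum $k\log\lambda_t+f_t$, in which $f$ is an unknown function. It is not evident that $k$ can be estimated at all. This paper shows that it can, and determines how well. The earlier work falls into two groups.\\[0.5\baselineskip]
(i) \textbf{Regarding a constant scale}, the parametric theory \cite{gj,gobet} gives the efficient rate $\sqrt n$ for regular diffusion coefficients. Estimators specific to the elasticity appear in \cite{beckers,dok,mrd}. The model in \cite{dok} allows a varying scale, but the scale is taken constant when $k$ is estimated. Our starting point is the work of Ning and Shimizu \cite{ns}, who seek a closed-form estimator with an explicit variance, for known $a,b,\sigma$. They combine a state-space mapping, a Girsanov change of measure and stable convergence. Their later papers treat small noise \cite{ns2} and the drift parameters \cite{ns3}. One of the initial estimators in \cite{ns}, taken from \cite{mrd}, cancels $\sigma$ by comparing realized variances at two times. We make such comparisons at all time scales and let the data decide which scales to trust.\\[0.5\baselineskip]
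(ii) \textbf{Regarding a varying scale}, \cite{bhk,al} fit parametric volatility models, and \cite{fjzz} fit smooth time-dependent coefficients locally. The closest high-frequency results concern the leverage effect, the covariation of a price and its volatility. For semimartingale volatility it can be estimated at rate $n^{1/4}$ \cite{wm,kx}. When $f$ is an independent semimartingale, $k$ is a ratio of such covariations, so the exponent $1/4$ below is to be expected in that case. The leverage effect under rough volatility is studied in \cite{ccwx}, and optimal estimation of the roughness itself in \cite{chlrs}. We know of no earlier limit theorem for $k$ under unrestricted $f$, and no lower bound or efficiency result for $k$ when $f$ is an unknown function or a latent process.

\section{Assumptions, Main Results and Overall Flow}
\subsection{Standing Assumptions}
\begin{assumption}[Model]\label{a1}
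\leavevmode
\begin{itemize}
\item[(A1)] $k\in\R$, the process $\lambda$ is continuous and strictly positive, and $\mu$ is progressively measurable with $\int_0^1\mu_t^2dt<\infty$ a.s.
\item[(A2)] $f$ is $\F_0\otimes\mathcal B([0,1])$-measurable and has bounded paths.
\end{itemize}
\end{assumption}
\noindent Condition (A2) says that $f$ is deterministic, or is generated independently of $W$ and included in $\F_0$. We speak of the \emph{linear-drift case} when $\mu_t=a-b\lambda_t$ with fixed $a>0$, $b\in\R$, and $k>\frac12$. Then (A1) holds automatically (Lemma~\ref{transfer}). Throughout, $\Theta$ is a nondegenerate compact interval in $(\frac12,\infty)$.

\begin{assumption}[High-frequency sampling]\label{a2}
We observe $\lambda_{t_i}$ at $t_i=i/n$, $0\le i\le n$. Here $n=Nm\to\infty$ with integers $N$ and $m\asymp\log^2n$.
\end{assumption}

\noindent The next assumption is needed only for the exact efficiency bound.
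\begin{assumption}[Fractional log-volatility]\label{a3}
The law of $f$ on $C[0,1]$ is absolutely continuous with respect to the law $\nu$ of a stationary Gaussian process with covariance function $\frac1{2\pi}\int e^{i\omega t}g(\omega)d\omega$. The function $1/g$ is locally integrable, and for some $H\in(0,1)$,
\[
|\omega|^{2H+1}g(\omega)\to g_\infty\in(0,\infty)\qquad\text{as }|\omega|\to\infty.
\]
\end{assumption}
\noindent The stationary fractional Ornstein--Uhlenbeck process has $g(\omega)=g_\infty|\omega|^{1-2H}/(c^2+\omega^2)$ with $c>0$ \cite{ckm}. The assumption thus covers the stationary model of \cite{al} ($H=\frac12$), long-memory volatility ($H>\frac12$) and rough volatility ($H<\frac12$).

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. Smoothness is measured by
\[
w(f,\delta)^2:=\sup_{0<h\le\delta}\int_0^{1-h}(f_{t+h}-f_t)^2dt,\qquad
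\mathcal B^s(M):=\{f:\ |f|\le M,\ w(f,\delta)\le M\delta^s\text{ for all }\delta\le1\}.
\]

\subsection{Main Result: Construction of the Estimator}
\textbf{First Step: Log realized volatility and log level.} Block $p\in\{1,\dots,N\}$ is the interval $[\frac{p-1}N,\frac pN)$. We write $\int_p$ for the integral over it, $i\in p$ for $(p-1)m<i\le pm$, and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. Put
\[
y_p:=\frac12\log\Big(N\sum_{i\in p}(\Delta_i\lambda)^2\Big),\qquad x_p:=\log\lambda_{(p-1)/N},\qquad q_p:=\sum_{i\in p}(\Delta_i\log\lambda)^2 .
\]
A sequence indexed by $p$ is identified with the corresponding step function on $[0,1]$.\\[0.5\baselineskip]
\textbf{Second Step: Regression by frequency bands.} Let $e_j(t)=\sqrt2\cos\pi jt$ and $\tilde e_j(t)=\sqrt2\sin\pi jt$. A \emph{band} is a set $B=\{j\in\mathbb N:e^{\sqrt r}\le j<e^{\sqrt{r+1}}\}$, $r\in\mathbb N$, that is nonempty and contained in $[\log n,\,n/m^3]$. Let $\J$ be the union of the bands and $j_B=\min B$. Uniformly in $B$,
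\begin{equation}\label{bands}
|B|\sim\frac{j_B}{2\log j_B},\qquad\frac{\max B}{j_B}\to1,\qquad\text{and}\qquad\sum_B|B|^{-1/2}\to0 .
\end{equation}
For $\phi\in L^2[0,1]$, let $\phi_B$ be its projection on the span of $\{e_j:j\in B\}$. The least squares residual in band $B$ and its variance are
\[
\hat u_B:=y_B-\frac{\langle x_B,y_B\rangle}{\|x_B\|^2}x_B,\qquad\hat v_B:=\frac{\|\hat u_B\|^2}{|B|}.
\]
The estimator and its standard error are
\begin{gather}
\hat I_n:=\sum_B\frac{\|x_B\|^2}{\hat v_B},\qquad
\hat k_n:=\frac1{\hat I_n}\sum_B\frac{\langle x_B,y_B\rangle}{\hat v_B},\qquad
\se:=\frac{\V(\hat G)^{1/2}}{\hat I_n},\label{est}\\
\text{where}\quad\hat G(t):=-\sum_B\frac1{\hat v_B}\int_0^t\hat u_B,\qquad\V(G):=\sum_pG(p/N)^2q_p.\nonumber
\end{gather}
They may be defined arbitrarily on the asymptotically negligible event where a denominator vanishes. The weighting is that of Hannan's spectral regression \cite{hannan}. Bands of slowly shrinking relative width are familiar from adaptive function estimation \cite{ct}.

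\subsection{Main Result: Asymptotic Properties and Optimality}
Below, $\xrightarrow{d_{st}}$ denotes stable convergence in law, and $\mathsf N$ is a standard normal variable independent of $\F$.

\begin{theorem}[Stable central limit theorem for arbitrary volatility]\label{clt}
Under Assumptions~\ref{a1}--\ref{a2},
\[
\frac{\hat k_n-k}{\se}\xrightarrow{d_{st}}\mathsf N\quad\text{and}\quad\se=O_p(\mathcal R_n(f)),\quad\text{where}\quad
\mathcal R_n(f)^2:=\inf_{\log n\le L\le n/(4m^3)}\Big\{w(f,1/L)^2+\frac Ln\Big\}.
\]
Since $\mathcal R_n(f)\to0$ for every bounded measurable $f$, the estimator is consistent.
\end{theorem}

\begin{theorem}[Minimax rate and adaptive confidence intervals]\label{minimax}
Consider the linear-drift case, and let $0<s<1$ and $M>0$.
\begin{enumerate}[(i)]
\item Uniformly over $(k,f)\in\Theta\times\mathcal B^s(M)$, the law of $(\hat k_n-k)/\se$ tends to $\mathcal N(0,1)$, and $n^{s/(2s+1)}\se$ is bounded in probability.
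\item For every $z>0$, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde k_n}\ \sup_{\Theta\times\mathcal B^s(M)}\PP\big(n^{s/(2s+1)}|\tilde k_n-k|\ge z\big)>0 .
\]
\end{enumerate}
\end{theorem}
\noindent Thus the single interval $\hat k_n\pm1.96\,\se$ has uniform asymptotic coverage and optimal order of length on every $\mathcal B^s(M)$. No logarithm is lost by not knowing $s$.

\begin{theorem}[Local asymptotic mixed normality and efficiency]\label{lamn}
Consider the linear-drift case under Assumptions~\ref{a1}--\ref{a3}. Let $P^n_k$ be the law of the observations, with $a,b,\lambda_0$ and the law of $f$ held fixed. Put
\[
r_n:=n^{-\frac H{2H+1}},\qquad\I:=C_H\int_0^1\sigma_t^2\lambda_t^{2k-2}dt,\qquad
C_H:=\frac{2\,(2g_\infty)^{-1/(2H+1)}}{(2H+1)\sin\frac{\pi}{2H+1}} .
\]
Then, under the parameter $k$, we have $r_n^2\hat I_n\xrightarrow{p}\I$ and $r_n^{-1}(\hat k_n-k)\xrightarrow{d_{st}}\I^{-1/2}\mathsf N$. For every $z\in\R$,
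\begin{equation}\label{expansion}
\log\frac{dP^n_{k+zr_n}}{dP^n_k}=z\,r_n\hat I_n(\hat k_n-k)-\frac{z^2}2r_n^2\hat I_n+o_p(1).
\end{equation}
\end{theorem}

\begin{remark}[Meaning of efficiency]
Let $\mathsf l$ be a bounded continuous symmetric loss, nondecreasing on $[0,\infty)$. By the local asymptotic minimax theorem for mixed normal limits \cite{jeg}, \eqref{expansion} implies that every estimator satisfies
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|k'-k|\le cr_n}\E_{k'}\big[\mathsf l\big(r_n^{-1}(\tilde k_n-k')\big)\big]\ge\E\big[\mathsf l(\I^{-1/2}\mathsf N)\big].
\]
We prove the limit law of $\hat k_n$ along every sequence $k_n\to k$, so $\hat k_n$ attains equality. Knowing the drift and the entire law of the volatility is therefore of no asymptotic use. If $f$ is an Ornstein--Uhlenbeck process with diffusion coefficient $\varkappa$, the information is $\sqrt{n/2}\,[\log\lambda]_1/\varkappa$ to first order.
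\end{remark}

Some restriction such as (A2) is necessary, since replacing $(k,f)$ by $(k+\varepsilon,f-\varepsilon\log\lambda)$ leaves \eqref{model} unchanged. The last theorem shows that smoothness above $\frac12$ can replace independence, at a price. Let $\mathcal H^s(M)$ be the class of all progressively measurable $f$ with $|f_t|\le M$ and $|f_t-f_{t'}|\le M|t-t'|^s$.

\begin{theorem}[Volatility that reacts to the rate]\label{adapted}
Consider the linear-drift case without (A2). Let $\frac12<s\le1$ and $\theta=\frac{2s-1}{4s}$. There is a closed-form estimator with error $O_p(n^{-\theta}\sqrt{\log n})$ uniformly over $\Theta\times\mathcal H^s(M)$, and
\[
\liminf_{n\to\infty}\ \inf_{\tilde k_n}\ \sup_{\Theta\times\mathcal H^s(M)}\PP\big(|\tilde k_n-k|\ge n^{-\theta}/\log n\big)>0 .
\]
\end{theorem}

\noindent\textit{Sketch of argument.} Section~\ref{s3} maps $\lambda$ to a martingale whose increments, given $f$, are independent and Gaussian. In Section~\ref{s4}, the regression error $y-kx$ is shown to depend, up to a negligible term, only on the absolute values of these increments. Their signs are then independent coin tosses. This gives a central limit theorem with no smoothing bias, whatever $f$ is (Sections~\ref{s5}--\ref{s6}). For efficiency, we offset a change of $k$ by a data-dependent Cameron--Martin shift of $f$. The resulting upper bound on the Kullback--Leibler divergence equals the information that $\hat k_n$ already extracts, which forces \eqref{expansion} (Section~\ref{s7}). Section~\ref{s8} uses a nonanticipating shift instead.

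\section{Transformation from the CKLS Process to a Gaussian Martingale}\label{s3}
\subsection{A Truncated State-space Mapping}
Fix a large $K$ with $\lambda_0\in(2/K,K/2)$. Let $\chi:\R\to\R$ be smooth and bounded, with bounded derivatives, $\chi'>0$, and $\chi=\log$ on $[1/K,K]$. Put
\[
\mathcal T_k(x):=\int_{\lambda_0}^xe^{-k\chi(x')}dx',\qquad\psi=\psi_k:=\chi\circ\mathcal T_k^{-1}.
\]
Then $\psi'>0$ and $(\mathcal T_k^{-1})'=e^{k\psi}$. The function $\psi$ and its derivatives are bounded, locally uniformly in $k$. Given a Wiener process $\W$ under a measure $\Q$, the \emph{reduced model} is
\begin{equation}\label{reduced}
Y_t=\int_0^t\sigma_{t'}\,d\W_{t'},\qquad\lambda_t=\mathcal T_k^{-1}(Y_t),\qquad\ell_t=\chi(\lambda_t)=\psi(Y_t).
\end{equation}
In this model all statistics are computed with $\ell$ in place of $\log\lambda$. We write $\varsigma_t=\psi'(Y_t)^2\sigma_t^2$ and $[\ell]=\int_0^1\varsigma_tdt$.

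\subsection{The Change of Measure}
\begin{lemma}\label{transfer}
Let $f$ be progressively measurable, with $\sup|f|$ bounded by a finite $\F_0$-measurable variable.
\begin{enumerate}[(i)]
\item Under (A1), there are a measure $\Q\sim\PP$, equal to $\PP$ on $\F_0$, and a process of the form \eqref{reduced} that coincides with the original one on an event $\Omega_K$. Moreover $\PP(\Omega_K)\to1$ as $K\to\infty$.
\item In the linear-drift case, let $\mu_K$ be bounded, Lipschitz and equal to $a-bx$ on $[1/K,K]$. Weight the reduced model by
\[
\Lambda:=\exp\Big\{\int_0^1\kappa_td\W_t-\frac12\int_0^1\kappa_t^2dt\Big\},\qquad
\kappa_t:=\frac{(\mu_Ke^{-k\chi})(\lambda_t)}{\sigma_t}-\frac k2\sigma_t(\chi'e^{k\chi})(\lambda_t).
\]
The result solves \eqref{model} until it leaves $(1/K,K)$. The probability of leaving is $O(1/\log K)$, uniformly over $k\in\Theta$ and $|f|\le M$.
\end{enumerate}
\end{lemma}
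\begin{proof}
(i) Let $\tau$ be the first time at which $\lambda$ leaves $(1/K,K)$ or $\int_0^t\mu^2$ reaches $K^3$, and let $\Omega_K$ be the event that neither happens on $[0,1]$. Before $\tau$, It\^o's formula gives $d\mathcal T_k(\lambda)=\sigma(dW+\kappa\,dt)$ with $\kappa=\mu\lambda^{-k}/\sigma-\frac k2\sigma\lambda^{k-1}$. Given $\F_0$, the integral of $\kappa^2$ up to $\tau$ is bounded. Girsanov's theorem therefore applies to $\W_t=W_t+\int_0^{t\wedge\tau}\kappa$.

(ii) The first claim is the same computation read backwards. For the second, take a $C^2$ function $U\ge1$ that equals $-\log x$ near $0$ and $x$ near $\infty$. Near $0$ the drift of $U(\lambda)$ is $-a/\lambda+b+\frac12\sigma^2\lambda^{2k-2}$, which is bounded above because $k>\frac12$. Hence this drift is everywhere at most $CU(\lambda)$. Optional stopping bounds the exit probability by $e^CU(\lambda_0)/\log K$.
\end{proof}

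For fixed $K$, the densities in the lemma and their reciprocals have moments of all orders, bounded uniformly over $k\in\Theta$ and $|f|\le M$.

Tightness, convergence in probability and stable convergence are preserved by an absolutely continuous change of measure; see \cite{mz} for this method. It therefore suffices to prove such statements in the reduced model and then let $K\to\infty$. Under (A2) we may also condition on $\F_0$.

\smallskip
\noindent\textbf{Convention for Sections~\ref{s4}--\ref{s6}.} We work under $\Q$. The pair $(k,f)$ is deterministic and may depend on $n$, with $k$ convergent, $|f|\le M$, and $f$ convergent in $L^2$. Constants $c,C>0$ do not depend on $n$.

\smallskip
Along such a sequence $Y$ converges uniformly in probability. Also $\Lambda$ converges in probability, hence in $L^1$ by Scheff\'e's lemma. In the linear-drift case our conclusions thus transfer to the original model along the whole sequence.

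\begin{remark}[Why the horizon is fixed]
Ergodic diffusions with different invariant laws are mutually singular on an infinite horizon. The argument above therefore does not justify a transfer as $n\Delta\to\infty$, the regime of \cite{ns}, and we use none of the limit theorems stated there.
\end{remark}

\section{The Regression Structure and Its Band Energies}\label{s4}
Put $D_i=\Delta_iY$, $V_i=\int_{t_{i-1}}^{t_i}\sigma_t^2dt$ and $Z_i=D_i/\sqrt{V_i}$. The $Z_i$ are independent standard normal variables. Define
\[
Q_p:=\sum_{i\in p}D_i^2,\qquad u_p:=\frac12\log(NQ_p),\qquad\xi_p:=\frac12\log\Big(\frac1m\sum_{i\in p}Z_i^2\Big),\qquad\rho:=y-kx-u .
\]
The ratio $S_p=Q_p/\int_p\sigma^2$ is an average of the $Z_i^2$, $i\in p$, with weights $\pi_i\asymp1/m$. Since $m/\log n\to\infty$, Bernstein's inequality gives $\max_p|S_p-1|\xrightarrow{p}0$. Let $E_n=\{\max_p|S_p-1|\le\frac12\}$; on this event $Q_p\asymp1/N$. By continuity and positivity of $\psi'(Y)$,
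\begin{equation}\label{qp}
q_p=(1+o_p(1))\,\psi'(Y_{p/N})^2Q_p\qquad\text{uniformly in }p .
\end{equation}
Let $d_p=\ell_{p/N}-\ell_{(p-1)/N}$. For $\phi$ with $\int_0^1\phi=0$, summation by parts gives
\begin{equation}\label{parts}
\langle x,\phi\rangle=\M\Big(-\int_0^\cdot\phi\Big),\qquad\text{where }\M(G):=\sum_pG(p/N)\,d_p .
\end{equation}

\begin{lemma}[The regressor]\label{lx}
Uniformly in $B$, $\|x_B\|^2=(1+o_p(1))\,[\ell]\,|B|/(\pi j_B)^2$. This also holds for any sequence of progressively measurable $f$ with $|f|\le M$.
\end{lemma}
\begin{proof}
By \eqref{parts}, $\pi j\langle x,e_j\rangle=-\sum_p\tilde e_j(p/N)d_p$. By It\^o's formula, $d_p=M_p+O(1/N)$ with $M_p=\int_p\psi'(Y)\sigma\,d\W$. By Bessel's inequality and Lemma~\ref{tools}(i), the $O(1/N)$ terms contribute a vector, indexed by $j$, of bounded Euclidean length. This is negligible compared with $|B|^{1/2}$.

Put $A_{pp'}=|B|^{-1}\sum_{j\in B}\tilde e_j(p/N)\tilde e_j(p'/N)$, so that $\sum A_{pp'}^2=N^2/|B|$. We have $\E[M_p^2|\F_{(p-1)/N}]\le C/N$ and $\E M_p^4\le C/N^2$. Orthogonality of martingale differences gives
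\[
\E\Big(\sum_{p,p'}A_{pp'}M_pM_{p'}-\sum_pA_{pp}\int_p\varsigma\Big)^2\le\frac C{|B|}.
\]
Since $A_{pp}=1-|B|^{-1}\sum_{j\in B}\cos(2\pi jp/N)$, Bessel's inequality gives $|\sum_pA_{pp}\int_p\varsigma-[\ell]|\le C|B|^{-1/2}$. Sum the squared errors over $B$, and use \eqref{bands} and $1/[\ell]=O_p(1)$.
\end{proof}

\begin{lemma}[The regression error]\label{lu}
Put $v_B=\|u_B\|^2/|B|$. With probability tending to one, $\min_Bv_B\ge c/n$. Moreover,
\begin{equation}\label{uf}
\E\|u-f-\xi\|^2\le C\,w(f,1/N)^2 .
\end{equation}
The $\xi_p$ are i.i.d., with variance $(1+o(1))/(2m)$ and centered fourth moment $O(m^{-2})$.
\end{lemma}
\begin{proof}
We have $0\le S-1-\log S\le(S-1)^2/S$ for $S>0$. Each $L^r$-norm of $S_p-1$ is $O(m^{-1/2})$. Each negative moment of $S_p$ is bounded for large $m$, because $S_p\ge c\,m^{-1}\sum_{i\in p}Z_i^2$. Thus $\log S_p=S_p-1+O(1/m)$ in $L^4$. The independent variables $u_p$ therefore have variance $(1+o(1))\frac12\sum\pi_i^2\asymp1/m$ and centered fourth moment $O(m^{-2})$. Equal weights give the claim about $\xi_p$.

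By Lemma~\ref{tools}(i), the covariance matrix of $(\langle u,e_j\rangle)_{j\in\J}$ has its eigenvalues in $[c/n,C/n]$. Hence $\E\|u_B\|^2\ge\|\E u_B\|^2+c|B|/n$, and Lemma~\ref{tools}(iii) gives
\[
\Var\|u_B\|^2\le C\Big(\frac{\|\E u_B\|^2}n+\frac{|B|}{n^2}\Big)\le\frac C{|B|}\big(\E\|u_B\|^2\big)^2 .
\]
Chebyshev's inequality and \eqref{bands} prove the first claim.

Let $\bar f_p=N\int_pf$ and $\varpi_i=Z_i^2/\sum_{i'\in p}Z_{i'}^2$. Since $f$ is bounded,
\[
|u_p-\xi_p-\bar f_p|=\frac12\Big|\log\sum_{i\in p}\varpi_i\,n\!\int_{t_{i-1}}^{t_i}e^{2(f-\bar f_p)}\Big|\le C\sum_{i\in p}\varpi_i\,n\!\int_{t_{i-1}}^{t_i}|f-\bar f_p| .
\]
Jensen's inequality and $\E\varpi_i=1/m$ give $\E\|u-\xi-\bar f\|^2\le C\|f-\bar f\|^2$. Now apply Lemma~\ref{tools}(ii).
\end{proof}

\begin{lemma}[The remainder]\label{lrho}
$n\sum_B\|\rho_B\|^2\xrightarrow{p}0$.
\end{lemma}
\begin{proof}
We have $\Delta_i\lambda=D_i\int_0^1e^{k\psi(Y_{t_{i-1}}+zD_i)}dz$. Write $Y^*=Y_{(p-1)/N}$ and $O_p^*=\max_{i\in p}|Y_{t_i}-Y^*|$. Then $|\rho_p|\le CO_p^*$, and Taylor's formula gives
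\[
\rho_p=k\psi'(Y^*)\sum_{i\in p}\frac{D_i^2}{Q_p}\Big(\frac{Y_{t_{i-1}}+Y_{t_i}}2-Y^*\Big)+O\big((O_p^*)^2\big).
\]
The leading term changes sign when all increments in the block do, so its conditional mean is zero. By Doob's inequality, $|\E[\rho_p|\F_{(p-1)/N}]|\le C/N$ and $\E\rho_p^2\le C/N$. Splitting $\rho_p$ into its conditional mean and a martingale difference yields $\E\langle\rho,e_j\rangle^2\le C/N^2$. Finally, $n|\J|/N^2\le1/m$.
\end{proof}

\section{Stable Convergence in Law by Conditioning on Absolute Increments}\label{s5}
Let $\mathcal G_n=\sigma(|D_1|,\dots,|D_n|)$. The function $u$ and the event $E_n$ are $\mathcal G_n$-measurable. Given $\mathcal G_n$, the signs of the $D_i$ are independent and symmetric. Conditioning in this way is classical for self-normalized sums \cite{efron}. By \eqref{qp} and Lemma~\ref{tools}(i), there are $C_n=O_p(1)$ such that
\begin{equation}\label{norms}
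C_n^{-1}\|G\|^2\le\V(G)\le C_n\|G\|^2\qquad\text{for all }G\in\mathrm{span}\{\tilde e_j:j\in\J\}.
\end{equation}

\begin{proposition}\label{sign}
Let $G=G^{(n)}$ be a $\mathcal G_n$-measurable element of this span.
\begin{enumerate}[(i)]
\item On $E_n$, $\E[\M(G)^2|\mathcal G_n]\le C\|G\|^2$.
\item If $G\ne0$ with probability tending to one, then $\M(G)/\V(G)^{1/2}\xrightarrow{d_{st}}\mathsf N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Normalize $\|G\|=1$ and work on $E_n$. Put $G_i=G(p/N)$ for $i\in p$. Since $\sup G^2\le2|\J|$,
\begin{equation}\label{lind}
c\le\sum_iG_i^2D_i^2\le C,\qquad\max_iG_i^2D_i^2\le C|\J|/N\to0 .
\end{equation}
\step{Step 1 (Second moment).} Write $\Delta_i\ell=\psi'(Y_{t_{i-1}})D_i+R_i$ with $|R_i|\le CD_i^2$. Given $\mathcal G_n$, the sum $\M_0=\sum G_i\psi'(Y_{t_{i-1}})D_i$ is a martingale sum with bounded second moment. By Cauchy--Schwarz, $\sum|G_iR_i|\le C$. This proves (i).

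\step{Step 2 (Oscillation of $G$).} Let $\bar G$ be the step function with values $G(p/N)$. It has norm one, and $\|\bar G-G\|\le\|G'\|/N\le\pi/m^2$. Also $G$ is orthogonal to $\tilde e_j$ for $j<\log n$. Consequently $\langle\bar G,\phi_n\rangle\xrightarrow{p}0$ whenever the random functions $\phi_n$ converge in $L^2[0,1]$ in probability.

The step functions $N\sum_{i\in p}R_i$ converge in this sense, to the limit of $\frac12\psi''(Y)\sigma^2$. For any interval $I$, so do the step functions $N\sum_{i\in p}D_i^2\mathbf 1_{\{t_i\in I\}}$. Therefore
\begin{equation}\label{cross}
\M(G)-\M_0\xrightarrow{p}0,\qquad\sum_{t_i\in I}G_iD_i^2\xrightarrow{p}0 .
\end{equation}

\step{Step 3 (Freezing the coefficient).} Split $(0,1]$ into $L=2^r$ equal intervals $I_l$, and put
\[
A_l=\sum_{t_i\in I_l}G_iD_i,\quad A_l'=\sum_{t_i\in I_l}D_i,\quad\alpha_l=\sum_{t_i\in I_l}G_i^2D_i^2,\quad\phi_l=\psi'(A'_1+\dots+A'_{l-1}).
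\]
Given $\mathcal G_n$, the vector $(A,A')$ is a sum of independent centered vectors, uniformly small by \eqref{lind}. By \eqref{cross}, its conditional covariance is, up to $o_p(1)$, diagonal with entries $\alpha_l$ and $\int_{I_l}\sigma^2$. Pass to any subsequence along which $(\alpha_l)$ converges in law. Lindeberg's theorem shows that
\[
T_{n,L}:=\sum_l\phi_lA_l\Big/\Big(\sum_l\phi_l^2\alpha_l\Big)^{1/2}
\]
converges, jointly with $A'$, to a standard normal variable independent of the limit of $A'$. This joint limit does not depend on the subsequence.

The conditional second moment of $\M_0-\sum\phi_lA_l$ is at most $C\max_l\sum_{t_i\in I_l}D_i^2\le C/L$. By \eqref{qp}, the ratio $\V(G)/\sum\phi_l^2\alpha_l$ tends to one in probability as $n\to\infty$ and then $L\to\infty$. Thus $\M(G)/\V(G)^{1/2}$ is asymptotically standard normal and independent of all dyadic increments of the limit of $Y$. These increments generate $\sigma(\W)$. Since the statistic is $\sigma(\W)$-measurable, the convergence is stable with respect to $\F$.
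\end{proof}

\section{Asymptotic Negligibility of the Estimated Weights}\label{s6}
Define the $\mathcal G_n$-measurable quantities
\[
G_B:=-\frac1{v_B}\int_0^\cdot u_B,\qquad G:=\sum_BG_B,\qquad\Gamma_B:=\frac{|B|}{(\pi j_B)^2v_B},\qquad\Gamma:=\sum_B\Gamma_B .
\]
Each $G_B$ lies in the span of $\{\tilde e_j:j\in B\}$, and $\|G_B\|^2\sim\Gamma_B$ uniformly in $B$. Hence $\|G\|^2\sim\Gamma$.

\begin{proposition}\label{plug}
We have
\[
\hat I_n=(1+o_p(1))[\ell]\Gamma,\qquad\hat I_n(\hat k_n-k)=\M(G)+o_p(\Gamma^{1/2}),\qquad\V(\hat G)=(1+o_p(1))\V(G).
\]
\end{proposition}
\begin{proof}
By \eqref{parts}, $\langle x_B,u_B\rangle/v_B=\M(G_B)$. Write this as $\zeta_B\Gamma_B^{1/2}$. Proposition~\ref{sign}(i) gives $\E[\zeta_B^2\mathbf 1_{E_n}]\le C$.

The residual $\hat u_B$ is the part of $u_B+\rho_B$ orthogonal to $x_B$. By Lemmas~\ref{lx}--\ref{lrho},
\[
\delta_B:=\frac{\|\hat u_B-u_B\|}{\|u_B\|}\le\frac{\|\rho_B\|}{\|u_B\|}+\frac{|\langle x_B,u_B\rangle|}{\|x_B\|\,\|u_B\|}\le O_p(1)\,\frac{1+|\zeta_B|}{|B|^{1/2}},
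\]
with one $O_p(1)$ factor for all bands. By \eqref{bands},
\begin{equation}\label{delta}
\sum_B\delta_B(1+|\zeta_B|)\xrightarrow{p}0 .
\end{equation}
In particular, $|v_B/\hat v_B-1|\le C\delta_B$ for all $B$ with probability tending to one. Lemma~\ref{lx} now gives the first claim.

For the second, write
\[
\hat I_n(\hat k_n-k)-\M(G)=\sum_B\Big(\frac{v_B}{\hat v_B}-1\Big)\zeta_B\Gamma_B^{1/2}+\sum_B\frac{\langle x_B,\rho_B\rangle}{\hat v_B}.
\]
The first sum is $o_p(\Gamma^{1/2})$ by \eqref{delta}. The second is bounded by $\hat I_n^{1/2}(\sum\|\rho_B\|^2/\hat v_B)^{1/2}$, which is $o_p(\Gamma^{1/2})$ by Lemmas~\ref{lu} and~\ref{lrho}.

Finally, $\|\hat G-G\|^2\le C\sum\delta_B^2\Gamma_B=o_p(\Gamma)$. The third claim follows from \eqref{norms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt} and Theorem~\ref{minimax}(i)]
Propositions~\ref{sign} and~\ref{plug} give the stable limit. With \eqref{norms} they also give $\se^2=O_p(1/\Gamma)$.

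Let $\log n\le L\le n/(4m^3)$. For large $n$, the bands inside $[L,4L]$ contain at least $L$ frequencies. Since $\Gamma_B=|B|^2/(\pi j_B\|u_B\|)^2$, Cauchy--Schwarz gives
\[
\frac1\Gamma\le16\pi^2\sum_{L\le j\le4L}\langle u,e_j\rangle^2 .
\]
By Lemma~\ref{lu} and Lemma~\ref{tools}(i),(ii), the mean of the right side is at most $C(w(f,1/L)^2+L/n)$. Choosing $L$ near the infimum gives $\se=O_p(\mathcal R_n(f))$. Section~\ref{s3} transfers both conclusions to $\PP$.

The set $\mathcal B^s(M)$ is compact in $L^2$ by the Kolmogorov--Riesz theorem. Every sequence in $\Theta\times\mathcal B^s(M)$ therefore has a subsequence covered by our convention, which proves uniformity. The choice $L=n^{1/(2s+1)}$ gives the rate.
\end{proof}

\section{Efficiency under Fractional Stochastic Volatility}\label{s7}
In the first two subsections we work in the reduced model, with $f$ of law $\nu$ and $\I=C_H[\ell]$. The results above apply conditionally on $f$. Put $h=n^{-1/(2H+1)}$, so that $r_n^2=h^{2H}=1/(nh)$. A beta integral gives
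\begin{equation}\label{CH}
C_H=\frac1{2\pi}\int_\R\frac{d\omega}{g_\infty|\omega|^{1-2H}+\omega^2/2}.
\end{equation}
We write $\phi^\wedge(\omega)=\int e^{-i\omega t}\phi(t)dt$.

\subsection{The Exact Variance of the Estimator}
\begin{proposition}\label{variance}
Under any sequence of parameters $k_n\to k$, we have $r_n^2\hat I_n\xrightarrow{p}\I$ and $r_n^{-1}(\hat k_n-k_n)\xrightarrow{d_{st}}\I^{-1/2}\mathsf N$.
\end{proposition}
\begin{proof}
Put $z_j=\langle f+\xi,e_j\rangle$ and $\gamma_j=g_\infty(\pi j)^{-2H-1}+1/(2n)$ for $j\in\J$. The $z_j$ are centered, and $\xi$ is independent of $f$.

\step{Step 1 (Covariances).} Extend $e_j$ by zero outside $[0,1]$. Then $|e_j^\wedge(\omega)|\le2\sqrt2|\omega|/|\omega^2-\pi^2j^2|$. Let $\phi$ be a unit vector in the span of $\{e_j:L\le j\le2L\}$, with $L$ large. For $|\omega|\le L$ we get $|\phi^\wedge(\omega)|\le C|\omega|L^{-3/2}$, and $\int_{|\omega|\le L}\omega^2g\le CL^{2-2H}$. For $|\omega|>L$ we have $g\le CL^{-2H-1}$. By Plancherel's identity,
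\[
\Var\langle f,\phi\rangle=\frac1{2\pi}\int|\phi^\wedge|^2g\le CL^{-2H-1}.
\]
The same bounds show that the integral of $|e_j^\wedge|^2(1+j^{2H+1}g)$ over $\{||\omega|-\pi j|>\sqrt j\}$ is $O(j^{-1/2})$. Off this set, $g(\omega)\sim g_\infty(\pi j)^{-2H-1}$.

Add the covariance of $\xi$, given by Lemma~\ref{lu} and Lemma~\ref{tools}(i). For each fixed $l\ge0$, and using Lemma~\ref{tools}(iii) for the variance, we obtain uniformly
\begin{equation}\label{cov}
\E[z_jz_{j+l}]=\gamma_j(\mathbf 1_{\{l=0\}}+o(1)),\qquad\Var\Big(\sum_{j\in B}c_jz_jz_{j+l}\Big)\le C\gamma_{j_B}^2\sum_{j\in B}c_j^2 .
\end{equation}
Here the $c_j$ are arbitrary constants, and terms with $j+l\notin\J$ are omitted.

\step{Step 2 (The information).} We have $\E(f_t-f_{t'})^2\le C|t-t'|^{2H}$, so $\E\|f-\bar f\|^2\le CN^{-2H}$. The proof of \eqref{uf} then gives $\|u-f-\xi\|^2=O_p(N^{-2H})$. This is negligible compared with $\min_B|B|\gamma_{j_B}\ge cr_n^2/\log n$. By \eqref{cov} and \eqref{bands}, it follows that $v_B/\gamma_{j_B}\xrightarrow{p}1$ uniformly in $B$. Hence
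\[
\Gamma=(1+o_p(1))\,\Gamma^0,\qquad\Gamma^0:=\sum_{j\in\J}\frac1{(\pi j)^2\gamma_j}\sim C_Hr_n^{-2}.
\]
The last relation is a Riemann sum for \eqref{CH} with $\omega=\pi jh$. Proposition~\ref{plug} gives $r_n^2\hat I_n\xrightarrow{p}\I$.

\step{Step 3 (The standard error).} By Step 2, $G$ differs by $o_p(\Gamma^{1/2})$ in norm from $G^0=-\sum_{j\in\J}a_j\tilde e_j$, where $a_j=z_j/(\pi j\gamma_j)$. For fixed $l\ge1$ and large $n$,
\[
\int_0^1G^0(t)^2\cos(\pi lt)\,dt=\sum_ja_ja_{j+l}.
\]
By \eqref{cov}, this has mean $o(\Gamma^0)$ and standard deviation at most $C\Gamma^0\max_B|B|^{-1/2}$. So the probability measures $G(t)^2dt/\|G\|^2$ converge weakly, in probability, to Lebesgue measure.

Since $\varsigma$ is now continuous, \eqref{qp} gives $\max_p|Nq_p-\varsigma_{p/N}|\xrightarrow{p}0$. With $\|\bar G-G\|=o(\|G\|)$, we conclude that $\V(G)=(1+o_p(1))[\ell]\Gamma$. Thus $\hat I_n\se^2\xrightarrow{p}1$, and the stable limit follows from Section~\ref{s6}.
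\end{proof}

\subsection{A Matching Bound on the Kullback--Leibler Divergence}
Given $f$, the observations $\boldsymbol\lambda=(\lambda_{t_1},\dots,\lambda_{t_n})$ of the reduced model have the density
\begin{equation}\label{density}
p_k(\boldsymbol\lambda|f)=\prod_i(2\pi V_i)^{-1/2}\exp\Big\{-\frac{(\Delta_i\mathcal T_k(\lambda))^2}{2V_i}-k\ell_{t_i}\Big\}.
\end{equation}
Let $Q_k^n$ be their unconditional law, with density $\bar p_k=\int p_k(\cdot|f)\nu(df)$.

\begin{proposition}\label{kl}
For every $z\in\R$,
\[
\limsup_{n\to\infty}\big\{\KL(Q^n_k\|Q^n_{k+zr_n})+\KL(Q^n_k\|Q^n_{k-zr_n})\big\}\le z^2\,\E\I .
\]
\end{proposition}
\begin{proof}
Put $\varepsilon=zr_n$. Let $\tilde\ell$ be the linear interpolation of the values $\ell_{t_i}$ and of the value zero at $-1$ and $2$, extended by zero. Take $\mathsf K\in C_c^\infty(\R)$ supported in $[-A,A]$ with $\int\mathsf K=1$, and set
\[
\eta:=h^{-1}\mathsf K(\cdot/h)*\tilde\ell .
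\]
This function depends only on the data and is bounded uniformly in $n$. Its restriction to $[0,1]$ lies in the Cameron--Martin space of $\nu$, with squared norm $\|\eta\|_\nu^2\le\frac1{2\pi}\int|\eta^\wedge|^2/g$.

\step{Step 1 (A data-dependent shift).} Fix $\boldsymbol\lambda$, so that $\eta$ is fixed too. Let $\eta^*(f)$ be its Paley--Wiener integral. The Cameron--Martin formula gives
\[
\bar p_{k\pm\varepsilon}(\boldsymbol\lambda)=\int p_{k\pm\varepsilon}(\boldsymbol\lambda|f\mp\varepsilon\eta)\,e^{\pm\varepsilon\eta^*(f)-\varepsilon^2\|\eta\|_\nu^2/2}\,\nu(df).
\]
Multiply these two identities and apply Cauchy--Schwarz, which cancels $\eta^*$. Jensen's inequality for the conditional law of $f$ given $\boldsymbol\lambda$ then yields
\[
\log\frac{\bar p_k^{\,2}}{\bar p_{k+\varepsilon}\bar p_{k-\varepsilon}}\le\varepsilon^2\|\eta\|_\nu^2+\E\Big[\log\frac{p_k(\boldsymbol\lambda|f)^2}{p_{k+\varepsilon}(\boldsymbol\lambda|f-\varepsilon\eta)\,p_{k-\varepsilon}(\boldsymbol\lambda|f+\varepsilon\eta)}\,\Big|\,\boldsymbol\lambda\Big].
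\]
We apply Lemma~\ref{second}. Here $\osc_i\eta\le C(\max_j|D_j|+1/n)$, and $\sup\sigma$ has all moments. The remainder in that lemma therefore has mean $O(\varepsilon^2\log n)$. For every $\delta>0$, the sum of the two divergences is thus at most
\begin{equation}\label{two}
(2+\delta)\,\frac{z^2}{nh}\sum_i\E\big[Z_i^2(\ell_{t_i}-\eta_{t_i})^2\big]+z^2h^{2H}\,\E\|\eta\|_\nu^2+o(1).
\end{equation}

\step{Step 2 (The part of $\ell$ not absorbed by the shift).} Let $\Psi(t)=\mathbf 1_{\{t>0\}}-\int_{-\infty}^t\mathsf K$. It is supported in $[-A,A]$, and $\Psi^\wedge(\omega)=(1-\mathsf K^\wedge(\omega))/(i\omega)$. We have
\[
\ell_{t_i}-\eta_{t_i}=\int\Psi\Big(\frac{t_i-t}h\Big)\tilde\ell'(t)\,dt=\sum_jc_{ij}\Delta_j\ell+O(h),\qquad c_{ij}:=n\int_{t_{j-1}}^{t_j}\Psi\Big(\frac{t_i-t}h\Big)dt .
\]
Let $t_i^*$ be the last grid point not exceeding $\max(t_i-Ah,0)$. Use $\Delta_j\ell=\psi'(Y_{t_{j-1}})D_j+O(D_j^2)$ and the Burkholder inequality, given $f$. This gives, in $L^4$ and uniformly in $i$,
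\[
\ell_{t_i}-\eta_{t_i}=\psi'(Y_{t_i^*})\sum_{j\ne i}c_{ij}D_j+O(h+n^{-1/2}).
\]
The error is $o(h^{1/2})$. Given $f$, the three factors $Z_i$, $\psi'(Y_{t_i^*})$ and $\sum_{j\ne i}c_{ij}D_j$ are independent. Also $\sum_jc_{ij}^2\le nh\int\Psi^2$. By continuity of $\sigma$ and dominated convergence,
\[
\limsup_{n\to\infty}\frac1{nh}\sum_i\E\big[Z_i^2(\ell_{t_i}-\eta_{t_i})^2\big]\le\frac{\E[\ell]}{2\pi}\int\frac{|1-\mathsf K^\wedge(\omega)|^2}{\omega^2}d\omega .
\]

\step{Step 3 (The cost of the shift).} Decompose each $\Delta_j\ell$ by It\^o's formula. The martingale part of $(\tilde\ell')^\wedge(\omega/h)$ has second moment at most $\E[\ell]$. The remaining part of $\tilde\ell'$ converges in $L^2(\Omega\times[-1,2])$. By the Riemann--Lebesgue lemma, its transform at $\omega/h$ tends to zero in $L^2(\Omega)$ for $\omega\ne0$. Thus $\E|(\tilde\ell')^\wedge(\omega/h)|^2$ is uniformly bounded, with upper limit at most $\E[\ell]$.

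A bounded range of frequencies contributes $O(1)$ to $\int|\eta^\wedge|^2/g$, since $1/g$ is locally integrable. On the remaining range, rescale the frequency by $h$ and use dominated convergence:
\[
\limsup_{n\to\infty}h^{2H}\E\|\eta\|_\nu^2\le\frac{\E[\ell]}{2\pi g_\infty}\int|\mathsf K^\wedge(\omega)|^2|\omega|^{2H-1}d\omega .
\]

\step{Step 4 (Optimizing the kernel).} Letting $\delta\to0$ in \eqref{two}, we obtain the bound
\[
\frac{z^2\E[\ell]}{2\pi}\int\Big\{\frac{2|1-\mathsf K^\wedge|^2}{\omega^2}+\frac{|\mathsf K^\wedge|^2|\omega|^{2H-1}}{g_\infty}\Big\}d\omega .
\]
The integrand is smallest at $\mathsf K^\wedge=(1+|\omega|^{2H+1}/(2g_\infty))^{-1}$, where it equals the integrand of \eqref{CH}. This minimum can be approached by admissible kernels. First approximate the minimizer by a smooth even function with compact support that equals one near zero. Then cut off its inverse transform, which is a Schwartz function, and renormalize.
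\end{proof}

\subsection{From the Two Bounds to the Likelihood Expansion}
\begin{proof}[Proof of Theorem~\ref{lamn}]
The claims on $\hat I_n$ and $\hat k_n$ follow from Proposition~\ref{variance} and Section~\ref{s3}. It remains to prove \eqref{expansion}. Put
\[
S_n^*=r_n\hat I_n(\hat k_n-k),\qquad R_n=\exp\{zS_n^*-z^2r_n^2\hat I_n/2\},\qquad R=\exp\{z\I^{1/2}\mathsf N-z^2\I/2\}.
\]
\step{Step 1 (The reduced model).} By Proposition~\ref{variance}, the pair $(S_n^*,r_n^2\hat I_n)$ converges in law to $(\I^{1/2}\mathsf N,\I)$ under $Q_k^n$, and to $(\I^{1/2}\mathsf N+z\I,\I)$ under $Q^n_{k+zr_n}$. The second limit is the first one tilted by $R$.

Let $L_n=dQ^n_{k+zr_n}/dQ^n_k$ and $\varphi(t)=t-1-\log t\ge0$. Let a bar denote clipping to $[1/A,A]$. Then
\[
\E_k\varphi(L_n/\bar R_n)=\KL(Q_k^n\|Q^n_{k+zr_n})+\E_{k+zr_n}[1/\bar R_n]-1+\E_k\log\bar R_n .
\]
The sum of the last three terms tends to $\E[R/\bar R]-1+\E\log\bar R$. As $A\to\infty$, this tends to $-z^2\E\I/2$. Add the identities for $z$ and $-z$ and apply Proposition~\ref{kl}. Both left sides are nonnegative, so
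\[
\lim_{A\to\infty}\limsup_{n\to\infty}\E_k\varphi(L_n/\bar R_n)=0 .
\]
Hence $L_n/R_n\xrightarrow{p}1$. Since $\E_kL_n=1=\E R$, the sequence $L_n$ is uniformly integrable. For finite measures $P',P$ on the sample space, define
\[
\mathsf d_n(P',P):=\int\frac{|dP'-R_n\,dP|}{1+R_n}.
\]
We have shown that $\mathsf d_n(Q^n_{k+zr_n},Q^n_k)\to0$.

\step{Step 2 (Restoring the drift).} The functional $\mathsf d_n$ is $1$-Lipschitz in each argument for the total variation norm. If both measures are weighted by the same statistic $\Phi_n\ge0$, it is multiplied by at most $\sup\Phi_n$.

Let $\Lambda_k^*$ be the product of $\Lambda$ from Lemma~\ref{transfer}(ii) and the density of the law of $f$ with respect to $\nu$. It is a measurable function of the reduced path $\lambda$, because the quadratic variation of $Y$ determines $f$, and then $Y$ determines $\W$. Given $\delta>0$, choose a bounded continuous $\Phi\ge0$ on $C[0,1]$ with $\E|\Lambda_k^*-\Phi(\lambda)|<\delta$. Let $\Phi_n$ be $\Phi$ evaluated at the linear interpolation of the data.

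For every sequence $k_n\to k$, we have $\Lambda_{k_n}^*\to\Lambda_k^*$ in $L^1$, and the interpolated data converge uniformly to $\lambda$. So for large $n$, the law of the observations weighted by $\Lambda^*_{k_n}$ is within $\delta$ of $\Phi_nQ^n_{k_n}$. Apply this with $k_n=k$ and with $k_n=k+zr_n$. Since $\delta$ is arbitrary, $\mathsf d_n$ tends to zero for the two weighted laws.

\step{Step 3 (Removing the truncation).} These laws, and the statistic $R_n$, agree with those of the original model unless the path leaves $(1/K,K)$. By Lemma~\ref{transfer}(ii) and finiteness of $\sup|f|$, this has uniformly small probability for large $K$. Thus $\mathsf d_n(P^n_{k+zr_n},P^n_k)\to0$. As $\log R_n$ is tight under $P_k^n$, we obtain \eqref{expansion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}(ii)]
Fractional Brownian motion with index $H=s$ has paths in the Besov space $B^s_{r,\infty}[0,1]$ for all large finite $r$ \cite{ckr}. In particular, $\sup_\delta\delta^{-s}w(\cdot,\delta)$ is finite almost surely. The centered stationary fractional Ornstein--Uhlenbeck process differs from it by a $C^1$ process. A small multiple of this process therefore lies in $\mathcal B^s(M)$ with positive probability. Its law conditioned on that event satisfies Assumption~\ref{a3}.

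Use this law as a prior for $f$, and take $k$ in the interior of $\Theta$. For any estimator, the average probabilities of an error of at least $zr_n$ at $k$ and at $k+2zr_n$ add up to at least $\E_k\min(1,dP^n_{k+2zr_n}/dP_k^n)$. By Theorem~\ref{lamn}, this has a positive limit.
\end{proof}

\section{Volatility That Reacts to the Rate}\label{s8}
\begin{proof}[Proof of Theorem~\ref{adapted}]
\step{Step 1 (Upper bound).} Let $L=N^{1/(2s)}$, let $\Pi$ be the projection on the bands inside $[L,4L]$, and put
\[
\check k_n:=\langle\Pi x,y\rangle/\|\Pi x\|^2 .
\]
By the uniform bounds of Section~\ref{s3}, we may work in the reduced model, along an arbitrary sequence in $\Theta\times\mathcal H^s(M)$. Lemma~\ref{lx} gives $\|\Pi x\|^{-2}=O_p(L)$.

Redefine $\xi_p=\frac12\log(N\sum_{i\in p}(\Delta_i\W)^2)$, which does not change its law. Since $s>\frac12$, for $i\in p$ we have
\[
\Delta_i\lambda=e^{kx_p+f_{(p-1)/N}}(\Delta_i\W+R_i),
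\]
where each $L^r$-norm of $R_i$ is $O((nN)^{-1/2})$. Both $\max_p|\xi_p|$ and $\max_pN\sum_{i\in p}R_i^2$ tend to zero in probability. The triangle inequality in $\R^m$ then gives $\|y-kx-f-\xi\|=O_p(N^{-1/2})$. Also $\|\Pi f\|\le CL^{-s}=CN^{-1/2}$ by Lemma~\ref{tools}(ii). These two terms contribute $O_p(\sqrt{L/N})$ to $\check k_n-k$.

Next, $\langle x,\Pi\xi\rangle=\M(G)$ with $G=-\int_0^\cdot\Pi\xi$ and $\|G\|=O_p((Ln)^{-1/2})$. Write $\Delta_i\ell=\psi'(Y_{t_{i-1}})\sigma_{t_{i-1}}\Delta_i\W+R_i'$, where $\E R_i'^2\le C/n^2$. The leading terms remain martingale differences when all $|\Delta_j\W|$ are added to the filtration, and $G$ is a function of these absolute values. So the leading terms contribute $O_p(\|G\|)$ to $\M(G)$. The same holds for the $R_i'$ by Cauchy--Schwarz. Altogether
\[
\check k_n-k=O_p\big(\sqrt{L/N}+\sqrt{L/n}\big)=O_p(N^{-\theta})=O_p(n^{-\theta}\sqrt{\log n}).
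\]

\step{Step 2 (Lower bound).} Take $k$ in the interior of $\Theta$ and $\varepsilon=2n^{-\theta}/\log n$. Let $h\sim n^{-1/(2s)}$ be a multiple of $1/n$. Let $\eta$ be piecewise linear with $\eta_0=\ell_0$ and $\eta_{(l+1)h}=\ell_{lh}$ for $l\ge0$. On each sampling interval, $\eta$ is determined by earlier observations. Hence $p_{k\pm\varepsilon}(\boldsymbol\lambda|\mp\varepsilon\eta)$ are probability densities, namely those of the reduced models with log-volatility $\mp\varepsilon\eta$.

By Lemma~\ref{second}, the divergences from the model $(k,0)$ to these two models add up to at most $C\varepsilon^2nh\to0$. By Pinsker's inequality, the laws of the data under $(k,0)$ and $(k+\varepsilon,-\varepsilon\eta)$ merge in total variation.

Under $(k,0)$, L\'evy's modulus of continuity bounds the $s$-H\"older seminorm of $\varepsilon\eta$ by $C\varepsilon h^{1/2-s}\sqrt{\log n}\to0$, with probability tending to one. Freeze $\eta$ at the first knot where its next segment would violate the constraint of $\mathcal H^s(M)$. This is decided from past data and has vanishing probability under both laws. The modified alternative thus lies in $\mathcal H^s(M)$, and the laws still merge.

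Under $(k,0)$, the event that all observations lie in $(2/K,K/2)$ has probability bounded below. Under either hypothesis, the probability that this event occurs while the path leaves $(1/K,K)$ tends to zero. So for any estimator, under one of the two hypotheses, the event that the path stays in $(1/K,K)$ and the error is at least $\varepsilon/2$ has $\Q$-probability at least $c>0$. By Lemma~\ref{transfer}(ii) and Cauchy--Schwarz, its probability in the original model is at least $c^2/\E_\Q[\Lambda^{-1}]$, which is bounded below.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ckls} K. C. Chan, G. A. Karolyi, F. A. Longstaff and A. B. Sanders. An empirical comparison of alternative models of the short-term interest rate. \emph{J. Finance} 47 (1992), 1209--1227.
\bibitem{bhk} R. J. Brenner, R. H. Harjes and K. F. Kroner. Another look at models of the short-term interest rate. \emph{J. Financial Quant. Anal.} 31 (1996), 85--107.
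\bibitem{al} T. G. Andersen and J. Lund. Estimating continuous-time stochastic volatility models of the short-term interest rate. \emph{J. Econometrics} 77 (1997), 343--377.
\bibitem{gj} V. Genon-Catalot and J. Jacod. On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29 (1993), 119--151.
\bibitem{gobet} E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7 (2001), 899--912.
\bibitem{beckers} S. Beckers. The constant elasticity of variance model and its implications for option pricing. \emph{J. Finance} 35 (1980), 661--673.
\bibitem{dok} N. Dokuchaev. A pathwise inference method for the parameters of diffusion terms. arXiv:1506.05627.
\bibitem{mrd} Y. Mishura, K. Ralchenko and O. Dehtiar. Parameter estimation in CKLS model by continuous observations. \emph{Statist. Probab. Lett.} 184 (2022), 109391.
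\bibitem{ns} B. Ning and Y. Shimizu. Estimation of the elasticity for CKLS model from high-frequency observations. arXiv preprint, December 2025.
\bibitem{ns2} B. Ning and Y. Shimizu. Elasticity estimation via the CKLS--CIR transform for small-noise CEV-type diffusions. arXiv:2610.05864.
\bibitem{ns3} B. Ning and Y. Shimizu. Local asymptotic normality for CKLS drift parameters under high-frequency sampling. arXiv:2612.12611.
\bibitem{fjzz} J. Fan, J. Jiang, C. Zhang and Z. Zhou. Time-dependent diffusion models for term structure dynamics. \emph{Statist. Sinica} 13 (2003), 965--992.
\bibitem{wm} C. D. Wang and P. A. Mykland. The estimation of leverage effect with high-frequency data. \emph{J. Amer. Statist. Assoc.} 109 (2014), 197--215.
\bibitem{kx} I. Kalnina and D. Xiu. Nonparametric estimation of the leverage effect: a trade-off between robustness and efficiency. \emph{J. Amer. Statist. Assoc.} 112 (2017), 384--396.
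\bibitem{ccwx} Z. Chen, M. Cheng, C. D. Wang and Z. Xiong. High-frequency inference for the leverage effect under rough volatility with microstructure noise. arXiv:2611.00965.
\bibitem{chlrs} C. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski. Statistical inference for rough volatility: minimax theory. arXiv:2210.01214.
\bibitem{ckm} P. Cheridito, H. Kawaguchi and M. Maejima. Fractional Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.} 8 (2003), no.~3.
\bibitem{hannan} E. J. Hannan. Regression for time series. In \emph{Time Series Analysis} (M. Rosenblatt, ed.), Wiley, 1963, 17--37.
\bibitem{ct} L. Cavalier and A. B. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Math. Methods Statist.} 10 (2001), 247--282.
\bibitem{jeg} P. Jeganathan. Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. \emph{Sankhy\=a Ser. A} 45 (1983), 66--87.
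\bibitem{mz} P. A. Mykland and L. Zhang. Inference for continuous semimartingales observed at high frequency. \emph{Econometrica} 77 (2009), 1403--1445.
\bibitem{efron} B. Efron. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64 (1969), 1278--1302.
\bibitem{ckr} Z. Ciesielski, G. Kerkyacharian and B. Roynette. Quelques espaces fonctionnels associ\'es \`a des processus gaussiens. \emph{Studia Math.} 107 (1993), 171--204.
\end{thebibliography}

\appendix
\section{Tool Lemmas}
\begin{lemma}[Trigonometric sums, approximation and quadratic forms]\label{tools}
\leavevmode
\begin{enumerate}[(i)]
\item For large $n$, each of the families of vectors $(\tilde e_j(p/N))_p$, $(\cos(2\pi jp/N))_p$ and $(\int_pe_j)_p$, indexed by $j\in\J$, is orthogonal. The squared lengths are $N$, $N/2$ and $(1+o(1))/N$ respectively, uniformly in $j$.
\item With $\bar f_p=N\int_pf$, we have $\|f-\bar f\|\le w(f,1/N)$. For $L\ge1$, $\sum_{j\ge L}\langle f,e_j\rangle^2\le Cw(f,1/L)^2$.
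\item Let $X$ be a linear image of independent centered variables with unit variances and bounded fourth moments. If its covariance matrix has operator norm at most $\gamma$, then $\Var(X^\top AX)\le C\gamma^2\sum A_{jl}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) These are the discrete sine and cosine orthogonality relations, together with $\int_pe_j=\frac2{\pi j}\sin(\frac{\pi j}{2N})\,e_j(\frac{p-1/2}N)$.

(ii) On an interval $I$, the squared $L^2$ distance of $f$ from its mean is $\frac1{2|I|}\iint_{I^2}(f_t-f_{t'})^2$. Summing over blocks gives the first claim. The same identity on $[0,h]$ and $[1-h,1]$ shows that the even $2$-periodic extension of $f$ has modulus at most $Cw(f,h)$. Parseval's identity then gives $\sum_j\langle f,e_j\rangle^2(1-\cos\pi jh)\le Cw(f,h)^2$. Average this over $0<h<1/L$.

(iii) Write $X=T\zeta$. Expanding the square bounds the variance by $C\|T^\top AT\|_{\mathrm{HS}}^2\le C\|T\|_{\mathrm{op}}^4\|A\|_{\mathrm{HS}}^2$.
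\end{proof}

\begin{lemma}[Second differences of the conditional likelihood]\label{second}
Let $\eta$ be a function with $|\eta|\le C_0$, and let $\osc_i\eta$ be its oscillation on $[t_{i-1},t_i]$. For $\delta>0$ and $|\varepsilon|\le\varepsilon_0(\delta,C_0,\chi)$, the density \eqref{density} satisfies
\begin{multline*}
\log\frac{p_k(\boldsymbol\lambda|f)^2}{p_{k+\varepsilon}(\boldsymbol\lambda|f-\varepsilon\eta)\,p_{k-\varepsilon}(\boldsymbol\lambda|f+\varepsilon\eta)}\\
\le\varepsilon^2\sum_i\Big\{(2+\delta)Z_i^2(\ell_{t_i}-\eta_{t_i})^2+C_\delta(1+Z_i^2)\big(D_i^2+(\osc_i\eta)^2\big)\Big\},
\end{multline*}
where $D_i$ and $Z_i$ are computed at $(k,f)$.
\end{lemma}
\begin{proof}
Up to terms affine in $r$, the $i$-th summand of $-\log p_{k+r}(\boldsymbol\lambda|f-r\eta)$ is $\phi(r)=\beta(r)+\frac12Z_i^2e^{2\alpha(r)-2\beta(r)}$, where
\[
\alpha(r)=\log\int_0^1e^{-r\psi(Y_{t_{i-1}}+zD_i)}dz,\qquad\beta(r)=\frac12\log\Big(\frac1{V_i}\int_{t_{i-1}}^{t_i}\sigma_t^2e^{-2r\eta_t}dt\Big).
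\]
Both $\alpha$ and $2\beta$ are cumulant generating functions of bounded variables. Hence $|\alpha|+|\beta|\le C|r|$, and
\[
|\alpha'+\ell_{t_i}|\le C|D_i|,\quad|\beta'+\eta_{t_i}|\le\osc_i\eta,\quad0\le\alpha''\le CD_i^2,\quad0\le\beta''\le2(\osc_i\eta)^2 .
\]
Insert these bounds in $\phi''=\beta''+Z_i^2e^{2\alpha-2\beta}\{\alpha''-\beta''+2(\alpha'-\beta')^2\}$. The claim follows from $\phi(\varepsilon)+\phi(-\varepsilon)-2\phi(0)\le\varepsilon^2\sup_{|r|\le|\varepsilon|}\phi''(r)$.
\end{proof}

\end{document}
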